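# Between One Path and Many: Two Limits of the VPN Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the symmetric VPN problem, one fixes a routing for each pair of terminals in an undirected network and buys enough capacity to carry every hose demand along it. Goyal, Olver and Shepherd proved that a tree is optimal when each pair uses one path, and that unrestricted splitting can be cheaper by a factor of 9/8. Both versions are solvable in polynomial time. We study the range between them, in which each pair may use at most $K$ paths.

We construct arbitrarily large networks with $m$ unit-cost edges and a fixed number of terminals in which unrestricted splitting beats the best tree by a factor of at least 1.22, yet the tree remains exactly optimal for all $K\le\delta m$, where $\delta>0$ is a constant. The linear bound has the best possible order, since $m$ paths per pair always attain the unrestricted optimum. The same phenomenon occurs with three terminals, for any factor below 16/15. We also prove that for every fixed $K\ge2$ the problem is NP-hard, with unit marginals and edge costs encoded in binary.

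**Key words:** network design, hose model, oblivious routing, splittable flow

## 1. INTRODUCTION

A network operator often has to reserve capacity before knowing the traffic. In robust network design, the operator is given a set of possible demand matrices and must be able to carry any one of them. Under *oblivious routing*, the routes are also chosen in advance: a *template* tells each pair of terminals which paths to use, and in what proportions.

Two kinds of template have received most of the attention. A single-path template gives each pair one route. A multipath template gives each pair an arbitrary unit flow. Every route must be installed and maintained, however, so an operator who can afford more than one route per pair will still want to limit their number. We ask how much of the benefit of splitting survives such a limit, and whether the best design can still be found efficiently.

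### 1.1. The VPN Problem with Few Paths

The *hose model* of Fingerhut et al. [1997] and Duffield et al. [1999] constrains only the total traffic at each terminal, by a bound called its *marginal*. We consider the symmetric version, with all marginals equal to 1. The *VPN problem* is to minimize the total cost of the capacity that a template requires. Let $\mathrm{OPT}_K$ be the optimum over templates with at most $K$ paths per pair, where both the paths and the proportions are ours to choose. Let $\mathrm{OPT}_\infty$ be the optimum over all templates.

Goyal et al. [2013] proved the VPN Conjecture, which states that $\mathrm{OPT}_1$ is attained by routing every terminal to one hub along a shortest-path tree. Hence $\mathrm{OPT}_1$ can be computed in polynomial time. So can $\mathrm{OPT}_\infty$, by linear programming [Erlebach and Rüegg 2004; Altın et al. 2007; Hurkens et al. 2007].

The ratio $\mathrm{OPT}_1/\mathrm{OPT}_\infty$ is at most 2 [Fingerhut et al. 1997; Gupta et al. 2001]. Goyal et al. gave examples with ratios 16/15 and 9/8, and we know of no larger published ratio. Their examples reserve capacity in halves and thirds, so two or three paths per pair suffice to obtain the savings there. This leaves room for two natural hopes: that a few paths always recover much of the available saving, and that the tree theorem extends to a polynomial algorithm for each fixed $K$.

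### 1.2. Contributions of This Article

Our main result rules out the first hope.

**THEOREM 1.1.** *There are constants $k$ and $\delta>0$, and arbitrarily large networks with $k$ terminals, unit marginals and unit edge costs, such that*
$$\mathrm{OPT}_K=\mathrm{OPT}_1\ \ge\ 1.22\cdot\mathrm{OPT}_\infty\qquad\text{for all }1\le K\le\delta m,$$
*where $m$ is the number of edges. For every $\varepsilon>0$, the same holds with three terminals and $16/15-\varepsilon$ in place of 1.22, and with four terminals and $9/8-\varepsilon$. In these two cases $\delta$ depends on $\varepsilon$.*

A flow decomposes into at most $m$ paths and cycles, so $\mathrm{OPT}_m=\mathrm{OPT}_\infty$ in every network. Up to a constant factor, then, saving anything at all over a tree can require as many paths as reaching the multipath optimum. We have not optimized the constants, and for the ratio 1.22 our $k$ is large and our $\delta$ is very small.

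Our second result rules out the other hope, unless P = NP.

**THEOREM 1.2.** *For every fixed $K\ge2$, it is NP-hard to decide whether $\mathrm{OPT}_K=\mathrm{OPT}_\infty$, and hence to compute $\mathrm{OPT}_K$, in networks with unit marginals and rational edge costs encoded in binary. This remains true if the proportions in a $K$-path template must be multiples of $1/K$.*

The reduction uses exponentially large costs and a growing number of terminals. We do not claim strong NP-hardness.

Both proofs use a system of potentials, one per terminal, whose sum is constant. For Theorem 1.1 (Section 2), we find networks whose natural potentials have constant sum at the *midpoints of edges*. In a subgraph that is nearly a forest, the nodes can take their potentials from incident midpoints, and a random lift forces every template with few paths into such a subgraph. For Theorem 1.2 (Section 3), the potentials constrain the optimal multipath solutions so tightly that those with $K$ paths encode satisfying assignments.

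### 1.3. Further Related Work

*Bounded Splitting.* Baier et al. [2005] studied flows with a bounded number of paths per commodity, and proved hardness results for capacitated networks. Our networks have no capacity limits, so for a single demand matrix shortest paths would be optimal. Al-Najjar et al. [2021] proved hardness for robust network design with two prescribed paths per commodity. Their model has a general demand polytope, and the splitting adapts to the demand.

*Congestion Measure.* For permutation routing, single-path oblivious schemes can be far worse than randomized ones [Valiant and Brebner 1981; Borodin and Hopcroft 1982]. Krizanc et al. [1988] quantified the randomness required. Theorem 1.1 is a counterpart for total cost: in our networks, beating the tree requires $\log_2m-O(1)$ random bits to select some pair's path. Zuzic et al. [2023] showed that a few paths give good congestion when the proportions may adapt to the demand.

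*Steiner Tree Relaxations.* Flows with a common balance vector, and dual solutions that embed a graph in a simplex, appear in work on the bidirected cut relaxation [Chakrabarty et al. 2011; Vicari 2020]. Lemmas 2.1 and 2.2 are analogues for the VPN linear program. Graphs formed from two consecutive layers of the integer simplex, as in Section 2.4, were used by Vicari [2020] for that relaxation.

*Local Sparsity.* Random lifts were studied by Amit and Linial [2002]. The sparsity of small subgraphs of random graphs is a standard tool for integrality gaps [Arora et al. 2006]. We exploit it through a fractional form of the orientation theorem of Hakimi [1965].

## 2. A LINEAR NUMBER OF PATHS CAN BE NECESSARY

### 2.1. Definitions and Notation

A *network* is an undirected graph $G=(V,E)$ with positive edge costs $c(e)$ and a set $W$ of $k\ge2$ terminals, all in one component. A template gives each unordered pair $\{u,v\}\subseteq W$ a probability distribution on simple $u$–$v$ paths. Let $f_{uv}(e)$ be the probability that the path uses $e$.

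The capacity required on $e$ is the maximum of $\sum_{\{u,v\}}D_{uv}f_{uv}(e)$ over symmetric $D\ge0$ with $\sum_{v\ne u}D_{uv}\le1$ for all $u$. By linear programming duality, the cost of the template is the minimum of $\sum_{u,e}c(e)y_u(e)$ subject to
$$y_u(e)\ge0,\qquad y_u(e)+y_v(e)\ge f_{uv}(e)\quad(u\ne v).\tag{1}$$
This is the formulation of Altın et al. [2007] and Hurkens et al. [2007]. We call a solution $y$ of (1) a *payment* for the template.

Orient the edges arbitrarily. For $g\in\mathbb R^E$, let $\partial g(z)$ be the net flow into $z$. For $h\in\mathbb R^V$, let $\nabla h(e)$ be the value at the head of $e$ minus the value at its tail. Then
$$\sum_e g(e)\nabla h(e)=\sum_z\partial g(z)\,h(z).\tag{2}$$
Write $\mathbf 1_z$ for the indicator vector of a node. Traversing a template's paths from $u$ to $v$ gives a net flow $F_{uv}=-F_{vu}$, with $\partial F_{uv}=\mathbf 1_v-\mathbf 1_u$ and $|F_{uv}|\le f_{uv}$. Conversely, any unit $u$–$v$ flow $F$ yields a path distribution with $f_{uv}\le|F|$: decompose $F$ and discard the cycles.

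### 2.2. Flows and Potentials

The following lemma supplies our upper bounds.

**LEMMA 2.1.** *Let $b\in\mathbb R^V$, and suppose that $\partial g_u=b-\mathbf 1_u$ for each $u\in W$. Then some template has cost at most $\sum_{u,e}c(e)|g_u(e)|$. If every $Kg_u$ is integral, all its proportions can be taken to be multiples of $1/K$, so that it uses at most $K$ paths per pair.*

PROOF. The vector $g_u-g_v$ is a unit $u$–$v$ flow. Decompose it, integrally after scaling by $K$ in the second case, and use the payment $y_u=|g_u|$. ∎

Routing to a hub $z$ corresponds to $b=\mathbf 1_z$. In our examples $b$ will have negative entries.

A *potential system of value $Z$* is a family $(h_u)_{u\in W}$ of functions on $V$ such that
$$h_u(u)=0,\qquad \sum_{v\in W}h_v(z)=Z,\qquad |\nabla h_u(e)|\le c(e)$$
for all $u$, $z$ and $e$. Put $s_u(e)=\nabla h_u(e)/c(e)$. An edge is *$u$-tight* if $|s_u(e)|=1$. We regard such an edge as pointing in the direction in which $h_u$ increases.

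**LEMMA 2.2.** *If there is a potential system of value $Z$, then every payment $y$ for every template satisfies $\sum_{u,e}c(e)y_u(e)\ge Z$. If equality holds, then:*

*(i) $y_u(e)>0$ only if $e$ is $u$-tight;*

*(ii) $F_{uv}(e)=s_u(e)y_u(e)-s_v(e)y_v(e)$ whenever $s_u(e)\ne s_v(e)$.*

PROOF. Applying (2) to $F_{uv}$ and $h_u-h_v$ gives
$$\sum_{\{u,v\}}\sum_e c(e)F_{uv}(e)\bigl(s_u(e)-s_v(e)\bigr)=\sum_{\{u,v\}}\bigl(h_u(v)+h_v(u)\bigr)=kZ.$$
Fix an edge and omit it from the notation. We have $\sum_vs_v=0$, and $|s-t|\le1-st$ for all $s,t\in[-1,1]$. Therefore
$$\sum_{\{u,v\}}F_{uv}(s_u-s_v)\le\sum_uy_u\sum_v|s_u-s_v|\le\sum_uy_u\sum_v(1-s_us_v)=k\sum_uy_u .$$
Multiplying by $c(e)$ and summing proves the bound.

Suppose that equality holds. If $y_u>0$, the term $v=u$ in the second inequality forces $s_u^2=1$, which is (i). If $s_u\ne s_v$, the first inequality forces $F_{uv}=\operatorname{sgn}(s_u-s_v)(y_u+y_v)$. By (i), this sign equals $s_u$ when $y_u>0$ and equals $-s_v$ when $y_v>0$. This gives (ii). ∎

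### 2.3. A Reduction to Seeds

*Definition 2.3.* A *seed* with parameters $A,M>0$ is a network of the following form. It has a *core* $\Gamma$, which is a simple graph with unit edge costs and no isolated nodes. The terminals lie outside $\Gamma$ and are joined to core nodes by *legs* of cost $A$. There are functions $\varphi_u:V(\Gamma)\to\mathbb R$, for $u\in W$, satisfying:

- **(S1)** $|\varphi_u(z)-\varphi_u(z')|\le1$ for every $u$ and every core edge $zz'$.
- **(S2)** $\sum_u(\varphi_u(z)+\varphi_u(z'))=2kM$ for every core edge $zz'$.
- **(S3)** For every leg $uz$, we have $|\varphi_u(z)|\le A+\frac12$, and $\left|\varphi_v(z)-\frac{kM}{k-1}\right|\le A+\frac12$ for all $v\ne u$.

An *$N$-lift* of $\Gamma$ replaces each node by $N$ copies, and each edge by a perfect matching between the copies of its ends. Given such a lift and a number $R>0$, we form a network $G_N$. Its core is the lift. Each terminal has a leg of cost $A$ to every copy of each of its former neighbors. Finally, a new node $o$ is joined to every terminal by an edge of cost $R$.

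**THEOREM 2.4.** *Let $G$ be a seed and let $0<R\le MA/(A+1)$. There is a $\delta'>0$ such that, for every $N$, the lift can be chosen so that*
$$\mathrm{OPT}_\infty(G_N)\le\mathrm{OPT}_\infty(G),\qquad \mathrm{OPT}_K(G_N)=kR\quad\text{for all }1\le K\le\delta'N.$$

We need two lemmas. Call a set $H$ of edges *$\eta$-sparse* if every node set $S$ spans at most $(1+\eta)|S|$ edges of $H$.

**LEMMA 2.5.** *For every simple graph $\Gamma$ and $\eta\in(0,1)$, there is a $\delta_0>0$ with the following property. For every $N$, some $N$-lift of $\Gamma$ has no set $S$ of at most $\delta_0N$ nodes that spans more than $(1+\eta)|S|$ edges.*

PROOF. Let $\nu=|V(\Gamma)|$, and choose $\delta_0\le1/4$ with $27\nu\delta_0^\eta\le1/3$. Choose the matchings independently and uniformly.

Fix $1\le s\le\delta_0N$ and put $t=\lceil(1+\eta)s\rceil$, so that $s\le t\le N/2$. Any $t$ specified node pairs are all edges with probability at most $(N-t)^{-t}\le(2/N)^t$. The probability that some $s$ nodes span at least $t$ edges is thus at most
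$$\Bigl(\frac{3\nu N}{s}\Bigr)^s\Bigl(\frac{3s^2}{2t}\Bigr)^t\Bigl(\frac2N\Bigr)^t\le\Bigl(\frac{3\nu N}{s}\Bigr)^s\Bigl(\frac{3s}N\Bigr)^{(1+\eta)s}\le(27\nu\delta_0^\eta)^s\le3^{-s}.$$
These probabilities sum to less than 1. ∎

**LEMMA 2.6.** *In the setting of Theorem 2.4, let $\lambda=R/M$, and let $H$ be an $\eta$-sparse set of core edges of $G_N$. Delete the other core edges, and give those in $H$ cost $\lambda(1+\eta)$. The resulting network has a potential system of value $kR$.*

PROOF. Every subset of $H$ has at most $1+\eta$ times as many edges as endpoints. By the fractional version of Hall's theorem, each edge of $H$ can divide one unit between its two ends so that no node receives more than $1+\eta$. Dividing by $1+\eta$ gives numbers $p(z,e)\ge0$, summing to at most 1 at each node, with
$$p(z,e)+p(z',e)\ge1-\eta\qquad(e=zz'\in H).\tag{3}$$
At each core node $z$, put the remaining weight on any incident edge of the full lift. Then $\sum_{e\ni z}p(z,e)=1$, and (3) still holds.

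Extend $\varphi_u$ to the lift by giving each copy the value of its original. For a core edge $e=zz'$, let $\mu_u(e)=(\varphi_u(z)+\varphi_u(z'))/2$. At core nodes define
$$h_u(z)=\lambda\sum_{e\ni z}p(z,e)\,\mu_u(e).$$
At the other nodes put $h_u(u)=0$, $h_u(o)=R$, and $h_u(v)=kR/(k-1)$ for terminals $v\ne u$. The potentials sum to $kR$ everywhere; at core nodes this follows from (S2). It remains to check the three kinds of edge.

*Core edges.* By (S1), the values of $\mu_u$ on two edges with a common end differ by at most 1. Hence $|h_u(z)-\lambda\mu_u(e)|\le\lambda(1-p(z,e))$ whenever $z\in e$. For $e=zz'\in H$, inequality (3) gives
$$|h_u(z)-h_u(z')|\le\lambda\bigl(2-p(z,e)-p(z',e)\bigr)\le\lambda(1+\eta).$$

*Legs.* By (S1), $|h_v(z)-\lambda\varphi_v(z)|\le\lambda/2$ for every $v$ and every core node $z$. By (S3), each potential therefore changes by at most $\lambda(A+1)\le A$ along a leg.

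*Edges at $o$.* Each potential changes by $R$ or by $R/(k-1)$. ∎

PROOF OF THEOREM 2.4. Every edge of $G$ has $N$ copies in $G_N$. Divide the flows and payments of an optimal template for $G$ equally among these copies. Flow conservation and total cost are preserved, so $\mathrm{OPT}_\infty(G_N)\le\mathrm{OPT}_\infty(G)$ for any lift.

Routing everything through $o$ costs $kR$. For the matching lower bound, note that $\lambda=R/M<1$, and choose $\eta\in(0,1)$ with $\lambda':=\lambda(1+\eta)<1$. Take $\delta_0$ and the lift from Lemma 2.5, and set
$$\Lambda=\frac{kR}{1-\lambda'},\qquad \delta'=\frac{\delta_0}{k^2\Lambda}.$$

Consider a template with $K\le\delta'N$ paths per pair, and a payment $y$ for it. Let $C$ be the cost of $y$ on core edges and $C'$ its cost on the other edges. Call a path *long* if it has more than $\Lambda$ core edges. By (1), each pair uses at most $C$ core edges in expectation, so its long paths have total probability at most $C/\Lambda$.

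For each pair $\{u,v\}$, move this probability to the path $u,o,v$. Raising $y_u(uo)$ by $C/\Lambda$ for every $u$ gives a payment for the new template, at an extra cost of $kRC/\Lambda=(1-\lambda')C$.

Let $H$ be the set of core edges that the new template uses. These edges have at most $2\binom k2K\Lambda\le\delta_0N$ endpoints, so $H$ is $\eta$-sparse. Apply Lemma 2.2 in the network of Lemma 2.6, where core edges cost $\lambda'$. We obtain
$$kR\le\lambda'C+C'+(1-\lambda')C=C+C'.\qquad∎$$

### 2.4. Seeds with Three and Four Terminals

It remains to find seeds whose multipath optimum is well below $kM$.

**LEMMA 2.7.** *For $k\in\{3,4\}$ and every integer $S\ge1$, there is a seed with $k$ terminals and*
$$A=\frac{2S}{k-2},\qquad M=A+\frac{2S}k,\qquad \mathrm{OPT}_\infty\le k\Bigl(A+\frac S{k-1}\Bigr).$$

PROOF. Let $P$ and $Q$ be the sets of nonnegative integer vectors indexed by $W$ with coordinate sums $S$ and $S-1$, respectively. The core joins each $q\in Q$ to $q+\mathbf 1_u\in P$ for every $u$. Terminal $u$ has a leg to each $x\in P$ with $x_u=0$. It thus has $n_0=\binom{S+k-2}{k-2}$ legs, and $|Q|=\binom{S+k-2}{k-1}=n_0S/(k-1)$.

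Let $b$ equal $1/n_0$ on $P$, $-1/n_0$ on $Q$, and 0 on $W$. Let $g_u$ send $1/n_0$ along each leg of $u$, and $1/n_0$ from each $q$ to $q+\mathbf 1_u$. Then $\partial g_u=b-\mathbf 1_u$, and $g_u$ costs $A+S/(k-1)$. Lemma 2.1 gives the bound on $\mathrm{OPT}_\infty$.

Put $\tau=(k-2)/(2k)$, and define
$$\varphi_u(x)=A+2x_u-\tau\quad(x\in P),\qquad \varphi_u(q)=A+2q_u+1-\tau\quad(q\in Q).$$
Each function changes by exactly 1 along each core edge, which gives (S1). The sum in (S2) is $2kA+4S+k-2-2k\tau=2kM$. For (S3), observe that $kM/(k-1)=2A$ and $S\le A$. On a leg $ux$ we have $\varphi_u(x)=A-\tau$, while $\varphi_v(x)-2A=2x_v-A-\tau$ lies in $[-A-\frac12,A]$. ∎

The ratio of $kM$ to the cost of this solution is 16/15 for $k=3$ and 9/8 for $k=4$, whatever the value of $S$. At $S=1$ the two quantities are 8 and 15/2, or 6 and 16/3, which are the costs in the examples of Goyal et al. [2013]. Increasing $S$ preserves the ratios and makes the factor $A/(A+1)$ in Theorem 2.4 tend to 1.

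### 2.5. A Seed with Many Terminals

**LEMMA 2.8.** *For some $k$, there is a seed with $A=1000$, $M\ge1833$ and $\mathrm{OPT}_\infty\le1500k$.*

PROOF. Let $B=500$ and $\rho=B/(B+1)$, and let $k$ be a large multiple of $B+1$. A *ranking* is a bijection $\pi:W\to\{1,\dots,k\}$. The core has two nodes, $x_\pi$ and $q_\pi$, for each ranking.

For an ordering $\sigma$ of $W\setminus\{u\}$, let $\sigma[u,r]$ be the ranking obtained by inserting $u$ at rank $r$. For each $u$, each such $\sigma$, and each $i\in\{1,\dots,kB\}$, join
$$q_{\sigma[u,\lceil i/B\rceil]}\quad\text{to}\quad x_{\sigma[u,\lceil i/(B+1)\rceil]}.\tag{4}$$
Keep only one copy of any repeated edge. No core node is isolated. Terminal $u$ has a leg to $x_\pi$ whenever $\pi(u)>\rho k$, for a total of $k!/(B+1)$ legs.

*The flows.* Let $b(x_\pi)=(B+1)/k!$ and $b(q_\pi)=-B/k!$, with $b=0$ on $W$. The flow $g_u$ sends $(B+1)/k!$ along each leg of $u$. For each $(\sigma,i)$, it also sends $1/k!$ along the edge (4), from its $q$-end to its $x$-end.

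For fixed $u$, each $q_\pi$ occurs in (4) exactly $B$ times. Each $x_\pi$ occurs $B+1$ times if $\pi(u)\le\rho k$, and otherwise is served by a leg. Hence $\partial g_u=b-\mathbf 1_u$. The cost of $g_u$ is $A+B=1500$, and Lemma 2.1 applies.

*The functions.* For $t\in(0,1]$, define
$$\psi(t)=\min\bigl\{1800,\ \max\{0,\ 2B\ln(\rho/t)\}\bigr\},$$
and let $\kappa=B\ln(1+1/B)<1$. The function $\psi$ is Lipschitz, with a constant independent of $k$, and
$$0\le\psi(\rho t)-\psi(t)\le2\kappa.\tag{5}$$
Set
$$\varphi_u(x_\pi)=A+\psi(\pi(u)/k),\qquad \varphi_u(q_\pi)=A+\kappa+\psi(\pi(u)/k).$$

Along the edge (4), the rank of $u$ changes from some $r$ to some $r'$ with $|r'-\rho r|\le1$. By (5), $\varphi_u$ changes by at most $\kappa+O(1/k)$ in absolute value. Every other rank changes by at most 1, so the same bound holds for every other $\varphi_v$. Thus (S1) holds when $k$ is large.

Every ranking uses each rank once, so (S2) holds with
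$$M=A+\frac\kappa2+\frac1k\sum_{r=1}^k\psi(r/k).$$
As $k\to\infty$, the last term tends to
$$\int_0^1\psi(t)\,dt=\int_0^{1800}\rho\exp(-s/1000)\,ds=1000\rho\,(1-\exp(-1.8))=833.03\ldots$$
Since $\kappa/2=0.499\ldots$, we have $1833\le M\le kM/(k-1)\le1834$ for large $k$. Finally, on a leg $ux_\pi$ we have $\varphi_u(x_\pi)=A$ and $1000\le\varphi_v(x_\pi)\le2800$ for all $v$. This gives (S3). ∎

PROOF OF THEOREM 1.1. Apply Theorem 2.4 to the seed of Lemma 2.8 with $R=1830$, which is less than $1833\cdot1000/1001$. For $1\le K\le\delta'N$ we obtain
$$\mathrm{OPT}_K(G_N)=1830k\ge1.22\cdot\mathrm{OPT}_\infty(G_N).$$
For three or four terminals, use Lemma 2.7 with $R=\lfloor MA/(A+1)\rfloor$. Since $R/M\to1$ as $S\to\infty$, a sufficiently large fixed $S$ gives the stated ratios.

In each case all costs are integers. Replace every edge of cost $\ell$ by a path of $\ell$ unit-cost edges. This changes none of the optima. The resulting network has $m=\Theta(N)$ edges, and the theorem follows. ∎

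The lower bound also applies to templates whose traffic is only mostly concentrated on few paths.

**COROLLARY 2.9.** *In the networks of Theorem 1.1, suppose that each pair sends at least a fraction $\alpha>0$ of its traffic along some set of at most $\delta m$ paths. Then the template costs at least $\alpha\cdot\mathrm{OPT}_1$.*

PROOF. Discard the other paths and renormalize. This multiplies each $f_{uv}(e)$, and hence the cost, by at most $1/\alpha$. ∎

## 3. TWO OR MORE PATHS MAKE THE PROBLEM HARD

Fix $K\ge2$. We reduce from 3SAT with three distinct literals per clause [Garey and Johnson 1979]. Let the formula have $n$ variables and $p\ge1$ clauses. We construct a network and a number $Z$ such that $\mathrm{OPT}_\infty=Z$, while $\mathrm{OPT}_K=Z$ exactly when the formula is satisfiable.

The network contains a chain that offers a choice of two nodes for each variable. In a solution of cost $Z$, certain pairs must spend $K-1$ of their paths away from the chain. Their one remaining path selects an assignment.

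### 3.1. The Construction

Put
$$\Delta=p+K\ge3,\qquad \ell_j=(2\Delta)^j,\qquad \theta_j=\ell_j/\Delta\quad(1\le j\le n),\qquad\theta_0=0.$$

*The chain.* Let $X_0=\{x_0\}$. For $1\le j\le n$, let $X_j=\{x_j,\bar x_j\}$ consist of two nodes representing the literals of variable $j$. A node $q_j$ is joined to each node of $X_{j-1}$ by a *left edge* and to each node of $X_j$ by a *right edge*, all of cost $\ell_j$. Let $d(z)$ be the distance from $x_0$ to $z$ within this chain, and let $L=2\sum_j\ell_j$.

*The chords.* Add nodes $w_1,\dots,w_{K-1}$. Join every $w_r$ to every $q_j$ by a *chord* of cost $5L-d(q_j)+\theta_j$, which is at least $4L$.

*The terminals.* Let $J=n(K-1)+p$. There are $k=4J+1$ terminals, each a new node attached by legs.

- There are $J+1$ *left terminals*, each with legs to $x_0$ and to every $w_r$.
- There are $2J$ *right terminals*, each with legs to both nodes of $X_n$ and to every $w_r$.
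- For $1\le j\le n$ and $1\le r\le K-1$, the *variable terminal* $t_{j,r}$ has legs to $x_0$, to both nodes of $X_j$, and to every $w_{r'}$ with $r'\ne r$. We say that it *skips* $w_r$.
- Each clause has a *clause terminal*, with legs to $x_0$, to the three literals of the clause, and to every $w_r$ with $r\ne1$. It skips $w_1$.

To specify the costs of the legs, we first define a function $\varphi_u$ on the nonterminal nodes for each terminal $u$. Let
$$\gamma_j=\frac{\theta_j-\theta_{j-1}}{\ell_j},\qquad \alpha_j=\frac{1-(K-1)/\Delta-p\gamma_j}{J+1},\qquad \beta=\frac{3K-5}{4J}.$$
Since $0<\gamma_j\le1/\Delta$ and $J\ge K\ge2$, all these numbers lie strictly between 0 and 1.

Set $\varphi_u(x_0)=0$. Along the chain, moving away from $x_0$, let $\varphi_u$ change at the following rate per unit of cost.

| Terminal $u$ | Left edges at $q_j$ | Right edges at $q_j$ |
|---|---|---|
| left | $1-\alpha_j$ | $1$ |
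| right | $-1$ | $-1+\beta$ |
| $t_{j,r}$ | $1-1/\Delta$ | $-1/2$ |
| $t_{i,r}$ with $i\ne j$ | $1$ | $1$ |
| clause | $1-\gamma_j$ | $1$ |

Let $J_r\le J$ be the number of terminals that skip $w_r$. Set
$$\varphi_u(w_r)=\begin{cases}5L&\text{if $u$ skips $w_r$,}\\ -5LJ_r/(2J)&\text{if $u$ is a right terminal,}\\ 0&\text{otherwise.}\end{cases}$$
Then $|\varphi_u|\le L$ on the chain and $|\varphi_u|\le5L$ everywhere.

Give each leg $uz$ cost $15L+\varphi_u(z)\ge10L$, and let $Z=15kL$. All these numbers are rational and computable in polynomial time.

### 3.2. The Tight Edges

Define $h_u=15L+\varphi_u$ on nonterminal nodes, $h_u(u)=0$, and $h_u(v)=Z/(k-1)$ for terminals $v\ne u$.

**LEMMA 3.1.** *The functions $h_u$ form a potential system of value $Z$. The $u$-tight edges are exactly the legs of $u$, pointing away from $u$, together with the following:*

- *for a left terminal, all right edges, pointing from $q_j$ to $X_j$;*
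- *for a right terminal, all left edges, pointing from $q_j$ to $X_{j-1}$;*
- *for $t_{j,r}$, the chord from $q_j$ to $w_r$, and all chain edges not incident with $q_j$, pointing away from $x_0$;*
- *for a clause terminal, all right edges, pointing from $q_j$ to $X_j$, and the chord from each $q_j$ to $w_1$.*

PROOF. Summed over all terminals, the rates on a left edge and on a right edge at $q_j$ are, respectively,
$$1-(J+1)\alpha_j-\frac{K-1}\Delta-p\gamma_j=0,\qquad 1+2J\beta-\frac32(K-1)=0.$$
Thus $\sum_u\varphi_u=0$ on the chain. The same holds at each $w_r$ by definition, so $\sum_uh_u=Z$ at every node. The claims about chain edges can be read from the table.

Consider a chord $q_iw_r$. If $u$ does not skip $w_r$, then $h_u$ changes along it by at most $5L/2+L<4L$, so it is not tight. If $u$ skips $w_r$, then
$$0<h_u(w_r)-h_u(q_i)=c(q_iw_r)-\theta_i+\bigl(d(q_i)-\varphi_u(q_i)\bigr).$$
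For a clause terminal, the expression in parentheses is $\sum_{j\le i}\gamma_j\ell_j=\theta_i$, so the chord is tight. For $t_{j,r}$, the expression is 0 when $i<j$, is $\theta_j$ when $i=j$, and is
$$\theta_j+\tfrac32\ell_j<2\ell_j=\theta_{j+1}\le\theta_i$$
when $i>j$. So the change in $h_u$ is at most the cost of the chord, with equality exactly when $i=j$.

Finally, a leg $uz$ is $u$-tight by construction. For $v\ne u$, the change in $h_v$ along it is at most $5L+15L/(k-1)<10L$. ∎

### 3.3. Correctness of the Reduction

**LEMMA 3.2.** *We have $\mathrm{OPT}_\infty=Z$. If the formula is satisfiable, this cost is attained by a template whose proportions are multiples of $1/K$.*

PROOF. Lemmas 2.2 and 3.1 show that every template costs at least $Z$.

Given an assignment, let $z_j\in X_j$ be the true literal, and let $z_0=x_0$. Let $b$ equal $1/K$ at $z_0,\dots,z_n$ and at every $w_r$, equal $-1/K$ at every $q_j$, and vanish elsewhere. Its entries sum to 1. Define $g_u$ by sending $1/K$ along each of the following edges.

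- A left terminal uses its legs to $z_0$ and to every $w_r$, and the edges from $q_j$ to $z_j$.
- A right terminal uses its legs to $z_n$ and to every $w_r$, and the edges from $q_j$ to $z_{j-1}$.
- The terminal $t_{j,r}$ uses its legs to $z_0$, $z_j$ and every $w_{r'}$ with $r'\ne r$. It also uses the chord from $q_j$ to $w_r$, and the edges from $q_i$ to $z_i$ for $i\ne j$.
- The terminal of a satisfied clause picks a literal $z_j$ of that clause and follows the rule for $t_{j,1}$, using its own legs.

In each case $\partial g_u=b-\mathbf 1_u$, and $g_u$ uses only $u$-tight edges, in their forward direction. By (2), it costs $\sum_zb(z)h_u(z)$. If the assignment satisfies the formula, then every terminal has such a flow, and the costs add up to $Z$. Lemma 2.1 gives the required template.

For an arbitrary formula, let $b^*$ be the average of the vectors $b$ of an assignment and its complement. It does not depend on the assignment. Each clause has two distinct literals, so some assignment and its complement both satisfy that clause. Averaging the corresponding two flows gives each terminal a flow with $\partial g_u=b^*-\mathbf 1_u$ and cost $\sum_zb^*(z)h_u(z)$. These costs again add up to $Z$, so $\mathrm{OPT}_\infty\le Z$. ∎

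**LEMMA 3.3.** *If some template with at most $K$ paths per pair costs $Z$, then the formula is satisfiable.*

PROOF. Take a payment $y$ of cost $Z$, and put $g_u(e)=s_u(e)y_u(e)$. By Lemma 2.2(i), $g_u$ uses only $u$-tight edges, in their forward direction.

*A common balance vector.* Let $v$ be a right terminal and $u$ a terminal of another kind. By Lemma 3.1, no edge is tight for both in the same direction. So if $s_u(e)=s_v(e)$, then $y_u(e)=y_v(e)=0$, and hence $F_{uv}(e)=0$. Together with Lemma 2.2(ii), this gives
$$F_{uv}=g_u-g_v.\tag{6}$$
It follows that $\partial g_u+\mathbf 1_u=\partial g_v+\mathbf 1_v$. Since this holds for all such pairs, the vector $b=\partial g_u+\mathbf 1_u$ is the same for every terminal $u$, and its entries sum to 1. It vanishes at each terminal, because no other terminal's flow uses that terminal's legs.

*The values of $b$.* For $t_{j,r}$, the only tight edge incident with $q_j$ or $w_r$ is the chord between them. Thus there is a number $\xi$ with $b(w_r)=-b(q_j)=\xi$ for all $j$ and $r$.

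For a left terminal, the only tight edges meeting $\{q_j\}\cup X_j$ are the right edges at $q_j$. Its flow from $q_j$ to $z\in X_j$ is therefore $b(z)\ge0$, and $b(x_j)+b(\bar x_j)=\xi$.

For a right terminal, the only tight edge meeting $\{x_0,q_1\}$ joins these two nodes. Hence $b(x_0)=\xi$. Summing all the entries of $b$ now gives $K\xi=1$.

*An assignment.* Fix a left terminal $u$ and a right terminal $v$. Their paths use only edges with $y_u(e)+y_v(e)>0$, so they use no chords and no legs of other terminals. By (6), they send $1/K$ along each leg $uw_r$. The $K-1$ paths $u,w_r,v$ must therefore all be present, and at most one path enters the chain.

The flow $g_v$ vanishes on right edges, so $F_{uv}$ sends $b(z)$ from $q_j$ to each $z\in X_j$. A simple path leaves $q_j$ at most once. Consequently $b$ equals $1/K$ at one node of $X_j$ and 0 at the other. Declare the former literal true.

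*The clauses.* Let $u$ be a clause terminal. Its flow $g_u$ sends one unit along its legs. At the other end $z$ of any such leg, every $u$-tight edge points into $z$, so the leg carries at most $b(z)$. The legs to $x_0,w_2,\dots,w_{K-1}$ thus carry at most $(K-1)/K$ in total. Some literal $z$ of the clause must have $b(z)>0$, and that literal is true. ∎

PROOF OF THEOREM 1.2. By Lemmas 3.2 and 3.3, $\mathrm{OPT}_\infty=Z$, and $\mathrm{OPT}_K=Z$ if and only if the formula is satisfiable. Lemma 3.2 produces proportions that are multiples of $1/K$, while Lemma 3.3 allows arbitrary proportions. The reduction therefore applies to both versions of the problem. ∎

## 4. CONCLUSION

A limit on the number of paths can remove the entire advantage of multipath routing, even when the limit is linear in the size of the network. Any fixed limit other than one also makes exact optimization NP-hard.

Two questions arise from the proofs. Theorem 1.1 depends on random lifts, which do not preserve planarity. How many paths are needed to come within a factor $1+\varepsilon$ of $\mathrm{OPT}_\infty$ in a planar network? Theorem 1.2 depends on geometrically growing costs, and gives no constant-factor hardness of approximation. Does the problem have a polynomial-time approximation scheme for each fixed $K$?

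## REFERENCES

- Al-Najjar, Y., Ben-Ameur, W., and Leguay, J. 2021. On the approximability of robust network design. *Theoret. Comput. Sci.* 860. arXiv:2009.12291.
- Altın, A., Amaldi, E., Belotti, P., and Pınar, M. Ç. 2007. Provisioning virtual private networks under traffic uncertainty. *Networks* 49, 1, 100–115.
- Amit, A. and Linial, N. 2002. Random graph coverings I: General theory and graph connectivity. *Combinatorica* 22, 1–18.
- Arora, S., Bollobás, B., Lovász, L., and Tourlakis, I. 2006. Proving integrality gaps without knowing the linear program. *Theory Comput.* 2, 19–51.
- Baier, G., Köhler, E., and Skutella, M. 2005. The $k$-splittable flow problem. *Algorithmica* 42, 231–248.
- Borodin, A. and Hopcroft, J. E. 1982. Routing, merging and sorting on parallel models of computation. In *Proceedings of STOC*. 338–344.
- Chakrabarty, D., Devanur, N. R., and Vazirani, V. V. 2011. New geometry-inspired relaxations and algorithms for the metric Steiner tree problem. *Math. Program.* 130, 1–32.
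- Duffield, N. G., Goyal, P., Greenberg, A., Mishra, P., Ramakrishnan, K. K., and van der Merwe, J. E. 1999. A flexible model for resource management in virtual private networks. In *Proceedings of SIGCOMM*. 95–108.
- Erlebach, T. and Rüegg, M. 2004. Optimal bandwidth reservation in hose-model VPNs with multi-path routing. In *Proceedings of INFOCOM*. 2275–2282.
- Fingerhut, J. A., Suri, S., and Turner, J. S. 1997. Designing least-cost nonblocking broadband networks. *J. Algorithms* 24, 2, 287–309.
- Garey, M. R. and Johnson, D. S. 1979. *Computers and Intractability*. Freeman.
- Goyal, N., Olver, N., and Shepherd, F. B. 2013. The VPN conjecture is true. *J. ACM* 60, 3, Article 17.
- Gupta, A., Kleinberg, J., Kumar, A., Rastogi, R., and Yener, B. 2001. Provisioning a virtual private network: A network design problem for multicommodity flow. In *Proceedings of STOC*. 389–398.
- Hakimi, S. L. 1965. On the degrees of the vertices of a directed graph. *J. Franklin Inst.* 279, 290–308.
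- Hurkens, C. A. J., Keijsper, J. C. M., and Stougie, L. 2007. Virtual private network design: A proof of the tree routing conjecture on ring networks. *SIAM J. Discrete Math.* 21, 2, 482–503.
- Krizanc, D., Peleg, D., and Upfal, E. 1988. A time-randomness tradeoff for oblivious routing. In *Proceedings of STOC*. 93–102.
- Valiant, L. G. and Brebner, G. J. 1981. Universal schemes for parallel communication. In *Proceedings of STOC*. 263–277.
- Vicari, R. 2020. Simplex based Steiner tree instances yield large integrality gaps for the bidirected cut relaxation. arXiv:2002.07912.
- Zuzic, G., Haeupler, B., and Roeyskoe, A. 2023. Sparse semi-oblivious routing: Few random paths suffice. In *Proceedings of PODC*.
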